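# Supervised Singular Value Decomposition and Its Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supervised singular value decomposition (SupSVD) model lets auxiliary variables drive part of a low rank signal. It was proposed in the hope that one fast procedure could work out how far to rely on those variables. We study when this is possible, with proportional dimensions and a rank that may grow almost linearly. The answer is read from the spectrum of one information matrix. Its largest eigenvalue governs what can be estimated, and the edge of its bulk governs what can be estimated efficiently. For a large class of priors the outcome is all or nothing. If the bulk edge exceeds one, a polynomial-time estimator that knows neither the parameters nor the prior attains the exact oracle risk. If it is below one, no polynomial of degree up to a small multiple of the rank improves asymptotically on the zero estimator. The same fast estimator is always optimal for principal component analysis, for reduced rank regression, and for bounded rank. Between the two extreme models a gap opens: the supervision that low-degree methods need can exceed what is statistically sufficient by any constant factor.

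*Keywords:* Adaptive estimation; Computational threshold; Free probability; Low rank approximation; SupSVD.

# 1 Introduction

Dimension reduction is hardest when the low rank structure is about as strong as the noise. Below a well-known threshold, the singular value decomposition (SVD) does not see the structure at all (Baik et al., 2005; Paul, 2007). Other variables measured on the same samples may lower this threshold. To exploit them, Li, Yang, Shen and Nobel (2014) introduced the SupSVD model

$$\begin{cases}X=UV^T+E,\\ U=YB+F.\end{cases}\tag{1}$$

Here $X$ is the $n\times p$ primary matrix, $Y$ is the $n\times q$ supervision matrix, and $V$ has $r$ orthonormal columns. The rows of $F$ are independent $\mathcal N_r(0,\Sigma_f)$, and $E$ is independent white Gaussian noise. The target is $M=UV^T$.

The model runs from principal component analysis (PCA), where $B=0$, to reduced rank regression (RRR), where $\Sigma_f=0$. Li et al. found in simulations that one fast algorithm did well across this range. Their theory keeps $p$, $q$ and $r$ fixed, whereas in their motivating application, gene expression driven by genotypes, all three can be large. We therefore ask directly: is there a polynomial-time estimator that does as well as an oracle who knows the covariances of the supervised and unsupervised parts of the signal?

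We find the oracle risk exactly (Theorem 1) and prove three main results.

1. A polynomial-time estimator attains the oracle risk for every parameter sequence that is free of one explicit obstruction (Theorem 2).
2. The obstruction is real. Under a broad class of priors, when it covers the whole signal, no low-degree polynomial recovers anything (Theorem 3).
3. It occurs in Model (1) with a single, undivided supervision matrix, although it never occurs for PCA or RRR (Theorem 4).

Several lines of work come close. Without supervision, the optimal equivariant estimator is the shrinker of Shabalin and Nobel (2013) and Gavish and Donoho (2017). For several data blocks and fixed rank, Hong et al. (2023) and Baharav et al. (2025) study optimal weighting, Lock (2024) proposes an empirical Bayes decomposition, and Yang et al. (2026) find sharp spectral thresholds. Reeves (2020) gives information-theoretic limits for known priors, and Barbier et al. (2024) allow a slowly growing rank for one symmetric matrix. Agterberg (2026) exhibits a computational gap when the number of blocks diverges. Sharp low-degree estimation bounds are known for spiked matrices with independent coordinates (Sohn and Wein, 2025; Fu et al., 2026). Our setting has a fixed number of blocks and unknown, noncommuting signal covariances of growing dimension. Its gap needs no sparsity or discreteness. It comes from a discrepancy between tensor norms that is familiar for quantum expanders (Pisier, 2014). El Alaoui and Montanari (2019) found a related link between tractability and amenability of graphs.

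Section 2 rewrites the model and introduces the information matrix. Section 3 describes the estimator, and Section 4 states the asymptotic results. Section 5 gives two examples of the gap, and Section 6 discusses limitations. All proofs are in the Supplement.

# 2 The SupSVD Model in High Dimensions

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_4$ for the operator, Frobenius, nuclear and Schatten-4 norms. Positive constants $c,C$ do not depend on $p$, and "whp" means with probability tending to one. The rank and the noise variance are known, and the latter is one.

## 2.1 An Equivalent Form of the Model

Let $Y$ have full column rank. Split $\mathbb R^n$ into $K$ orthogonal *strata* with orthonormal bases $O_k\in\mathbb R^{n\times n_k}$, the first $K-1$ of which together span the column space of $Y$. The default is $K=2$, with $n_1=q$ and $n_2=n-q$. A larger $K$ accommodates orthogonal groups of covariates. Multiplying (1) by $p^{-1/2}O_k^T$ gives

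$$X_k=U_kV^T+E_k,\qquad \mathbb E\,U_k^TU_k=\gamma_k\Sigma_k,\tag{2}$$

where

$$\gamma_k=n_k/p,\qquad \Sigma_k=\Sigma_f+n_k^{-1}B^TY^TO_kO_k^TYB.$$

From now on $X$, $M$ and $E$ denote these rotated and scaled matrices, so the entries of $E$ have variance $1/p$. A subscript $k$ on an $n\times p$ matrix selects the rows of stratum $k$. We assume the following throughout.

**Condition 1.** As $p\to\infty$, $K$ is fixed, each $\gamma_k$ has a positive finite limit, each $\|\Sigma_k\|$ is bounded, and $r\log^3p/p\to0$.

The risk of an estimator is $R(\widehat M)=r^{-1}\mathbb E\|\widehat M-M\|_F^2$. The zero estimator has risk $R_0=r^{-1}\sum_k\gamma_k\operatorname{tr}\Sigma_k$. An estimator is *equivariant* if it commutes with orthogonal changes of basis in $\mathbb R^p$ and within each stratum. SVD, RRR and the SupSVD maximum likelihood estimator are equivariant.

The *information matrix* is

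$$\mathcal K=\sum_k\gamma_k\Sigma_k\otimes\Sigma_k,\tag{3}$$

which acts on $r\times r$ matrices by $\mathcal KA=\sum_k\gamma_k\Sigma_kA\Sigma_k$. With $h(x)=x/(1+x)$, consider the equations

$$Q=h\Big(\sum_k\gamma_k\Sigma_k^{1/2}Q_k\Sigma_k^{1/2}\Big),\qquad Q_k=h\big(\Sigma_k^{1/2}Q\Sigma_k^{1/2}\big).\tag{4}$$

**Proposition 1** *Equations (4) have a largest positive semidefinite solution $Q$. It satisfies $\|Q\|\le1-c$, and $Q\ne0$ if and only if $\|\mathcal K\|>1$. Moreover, whenever $\|A\|\le1$,*
$$\langle A,\mathcal KA\rangle-\|A\|_F^2\le C\sqrt r\,\|Q\|_F.$$

The oracle risk will turn out to be

$$R_*=R_0-r^{-1}\operatorname{tr}\{Q^2(I-Q)^{-1}\}.\tag{5}$$

Computation is governed by the *bulk edge*

$$\Lambda=\inf\{x:\ \mathcal K\text{ has }o(r^2)\text{ eigenvalues above }x\}.$$

For a word $w=(k_1,\dots,k_d)$, write $\Sigma_w=\Sigma_{k_1}\cdots\Sigma_{k_d}$. Suppose that every $r^{-1}\operatorname{tr}\Sigma_w$ converges, as is always the case along a subsequence. The Gelfand–Naimark–Segal construction represents the limits as $\tau(\sigma_w)$, where the $\sigma_k$ are positive operators on a real Hilbert space and $\tau$ is a faithful trace. Since $\tau\otimes\tau$ is also faithful, the method of moments gives

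$$\Lambda=\Big\|\sum_k\gamma_k\sigma_k\otimes\sigma_k\Big\|,\tag{6}$$

with each $\gamma_k$ replaced by its limit.

We call the parameters *homogeneous* if these limits exist and $\tau$ is not a nontrivial mixture of two traces. This holds when the $\sigma_k$ generate a von Neumann factor. For example, it holds when $K=2$ and $\Sigma_f$ and $\Sigma_1-\Sigma_f$ are independent Wishart matrices of full rank.

## 2.2 Connections with Existing Models

Let $K=2$. Write $\Sigma_y=B^TY^TYB/n$ for the score covariance explained by $Y$, and $\Sigma_u=\Sigma_y+\Sigma_f$ for the total. Expanding (3) gives

$$\mathcal K=\frac np\Big(\Sigma_u\otimes\Sigma_u+\frac{n-q}{q}\,\Sigma_y\otimes\Sigma_y\Big).\tag{7}$$

The first term alone yields the SVD threshold $(n/p)\|\Sigma_u\|^2>1$. The second term measures the value of the supervision. For PCA we have $\Sigma_1=\Sigma_2$, and for RRR we have $\Sigma_2=0$. Thus the signal covariances commute at both extremes, but need not commute in between.

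# 3 Model Estimation

Our detection-expansion-maximization (DEM) algorithm has three steps. An integer $J$ sets its accuracy.

**D Step** A *weight* of width $m$ is a tuple $b=(b_1,\dots,b_K)$ of positive semidefinite $m\times m$ matrices. It defines a symmetric operator on $\mathbb R^{p\times m}$:

$$H_b\xi=\xi\Big(I+\sum_k\gamma_kb_k\Big)-\sum_kX_k^TX_k\,\xi\,h(b_k).\tag{8}$$

This is a matrix-weighted analogue of the Bethe Hessian of Saade et al. (2014). Fix an enumeration of all weights with rational entries. For each of the first $J$ weights, collect the eigenvectors of $H_b$ with eigenvalue below $-1/J$. Let $\mathcal S_0\subset\mathbb R^p$ be the span of all their columns.

**E Step** Set $\mathcal S_{\ell+1}=\mathcal S_\ell+\sum_kX_k^TX_k\mathcal S_\ell$ for $\ell<J$.

**M Step** Let $\psi_\gamma(t)=\int_0^t\sqrt{\gamma+x^2/4}\,dx$. For a matrix $W$, let $\psi_\gamma(W)$ be the sum of $\psi_\gamma$ over its singular values. Maximize the concave function

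$$\mathcal G(W)=\langle X,W\rangle-\psi_1(W)-\sum_k\psi_{\gamma_k}(W_k)\tag{9}$$

over matrices with rows in $\mathcal S_J$ and $\|W\|\le\|X\|$.

Criterion (9) is suggested by the free energy of Thouless et al. (1977), with the unknown covariances profiled out. With one stratum, its unconstrained maximizer is the Shabalin–Nobel shrinker.

**Proposition 2** *For fixed $J$, the DEM algorithm takes polynomial time, and $\dim\mathcal S_J=O(r)$ whp.*

**Algorithm 1** The DEM Algorithm

1. **D Step:** Compute $\mathcal S_0$ from (8).
2. **E Step:** Compute $\mathcal S_J$.
3. **M Step:** Maximize (9) to accuracy $1/p$.
4. Return the best rank-$r$ approximation $\widehat M_J$ of the result, breaking ties at random.

# 4 Asymptotic Analysis

We first fix the statistical benchmark.

**Theorem 1** *Every equivariant estimator, even one that depends on $\Sigma_1,\dots,\Sigma_K$, has risk at least $R_*-o(1)$. The maximizer of (9) over $\{\operatorname{rank}W\le r,\ \|W\|\le\|X\|\}$ has risk $R_*+o(1)$.*

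Adaptation is therefore statistically free, but this maximizer requires a nonconvex search. We now describe what can prevent the DEM algorithm from replacing that search.

A *hidden component* is a sequence of orthogonal projections $\Pi$ on $\mathbb R^r$, defined along a subsequence, such that:

- $\|\Pi\Sigma_k-\Sigma_k\Pi\|_F^2=o(r)$ for every $k$;
- the matrices $\Pi\Sigma_k\Pi$ have bulk edge at most one;
- $\liminf r^{-1}\operatorname{tr}(\Pi Q)>0$.

In words, it is a direct summand of the model that can be estimated although its bulk is not supercritical.

**Theorem 2** *If the parameter sequence has no hidden component, then*
$$\lim_{J\to\infty}\limsup_{p\to\infty}|R(\widehat M_J)-R_*|=0.$$

**Corollary 1** *The conclusion of Theorem 2 holds in each of the following cases.*

*(a) The $\Sigma_k$ are simultaneously block diagonal with blocks of bounded size. This includes PCA, RRR, and every model of bounded rank.*

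*(b) The parameters are homogeneous and $\Lambda>1$.*

A computational lower bound needs random parameters, since fixed ones could be built into the estimator. A *Gaussian ensemble* is the following prior. Let $r=mN$, with $m$ fixed and $N\to\infty$. Take finitely many independent $N\times N$ matrices $G_i$ with independent $\mathcal N(0,1/N)$ entries. Let $L_1,\dots,L_K$ be fixed noncommutative polynomials in the $G_i$ and $G_i^T$, with real $m\times m$ coefficients. Set

$$\Sigma_f=L_KL_K^T,\qquad O_k^TYB=\Xi_kL_k^T\quad(k<K),$$

where the $\Xi_k$ are independent standard Gaussian matrices. Let $V$ have independent $\mathcal N(0,1/p)$ entries.

Wishart covariances and Gaussian regression coefficients are special cases, and the $L_k$ may be strongly dependent. After $V$ is orthonormalized, $\Sigma_K$ and $\Sigma_k$ differ from $L_KL_K^T$ and $L_KL_K^T+L_kL_k^T$ by $o_P(1)$ in norm. Their joint moments have deterministic limits, so $\Lambda$ is a constant.

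**Theorem 3** *Consider any Gaussian ensemble with $\Lambda<1$. There are $c,C>0$ such that, for large $p$, every estimator whose entries are polynomials of degree at most $cr$ in the entries of $X$ has average risk at least $\mathbb ER_0-Cr/p$.*

The coefficients may depend on $Y$ and on the ensemble. Failure of polynomials of degree much larger than $\log p$ is standard evidence against all polynomial-time algorithms (Schramm and Wein, 2022). Here the degree can be $p^{1-o(1)}$.

**Corollary 2** *Consider a homogeneous Gaussian ensemble. If $\Lambda>1$, the DEM algorithm attains the Bayes risk as $p\to\infty$ and then $J\to\infty$. If $\Lambda<1$, no estimator of degree at most $cr$ is asymptotically better than zero.*

# 5 Examples

It remains to show that $\Lambda<1$ is compatible with $R_*<R_0$. Fix an integer $a\ge2$. Let $\Gamma_1,\dots,\Gamma_{a^2}$ be independent $N\times aN$ Gaussian matrices with entries of variance $1/(aN)$, and put $\Theta_i=\Gamma_i^T\Gamma_i$.

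**Example 1:** Let $Y$ consist of $a^2$ orthogonal groups of equal size. Take $r=aN$, $\Sigma_f=0$, and $\Sigma_k=t\gamma_k^{-1/2}\Theta_k$ for $k<K$. This Wishart ensemble is homogeneous. We have $\Lambda\le16t^2$, while $R_0-R_*\ge c$ whp for each $t>a^{-1/2}$. Hence, for $a>16$, the interval $a^{-1/2}<t<1/4$ lies in the gap. When $t$ later crosses the value at which $\Lambda=1$, the risk of the DEM algorithm reaches the Bayes risk at once.

**Example 2:** Let $K=2$ and $r=a^2N$. Write (7) as $\mathcal K=S\otimes S+H\otimes H$, where $S$ and $H$ are the appropriate multiples of $\Sigma_u$ and $\Sigma_y$. Put $x_i=\tanh(i_0+i)$, and let $\widetilde\Gamma$ have row blocks $(1-x_i^2)^{1/4}\Gamma_i$. Take

$$S=\operatorname{diag}(x_iI_N),\qquad H=t\,\widetilde\Gamma\widetilde\Gamma^T.$$

The factors lie at geometrically spaced distances below the SVD threshold. Each distance behaves like a separate stratum, so two strata imitate many. This gives the following result.

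**Theorem 4** *Let $K=2$, with any limiting aspect ratios, and let $\omega\ge1$. There is a Gaussian ensemble with $\Lambda<1$ for which $R_0-R_*\ge c$ whp. The latter remains true when $\Sigma_y$ is divided by $\omega$ and $\Sigma_u$ is held fixed.*

Thus the supervision can explain $\omega$ times as much variance as nontrivial estimation requires and still be useless to every low-degree method.

# 6 Discussion

The hope behind SupSVD is justified for bounded rank, for commuting covariances, and for homogeneous models with $\Lambda>1$. One polynomial-time estimator is optimal in all these cases. In general the hope fails for low-degree methods, and the bulk edge marks where it fails.

Theorem 3 is unconditional for polynomials, but is only evidence about other algorithms. We have not treated $\Lambda=1$ in Corollary 2, non-Gaussian noise, or $q=o(n)$. We give no rate in $J$, so the algorithm is a theoretical one. Example 2 lies very close to the SVD threshold, and we do not claim that its gap is visible at practical sample sizes.

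# References

Abdesselam, A. and Rivasseau, V. (1995). Trees, forests and jungles: a botanical garden for cluster expansions. In *Constructive Physics*. Springer.

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Baharav, T. Z., Nicol, P. B., Irizarry, R. A., and Ma, R. (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33.

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234.

Barbier, J., Ko, J., and Rahman, A. A. (2024). A multiscale cavity method for sublinear-rank symmetric matrix factorization. Preprint.

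Brydges, D. C. and Kennedy, T. (1987). Mayer expansions and the Hamilton–Jacobi equation. *Journal of Statistical Physics*, 48.

Chen, C.-F., Garza-Vargas, J., and van Handel, R. (2024). A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

Collins, B. and Male, C. (2014). The strong asymptotic freeness of Haar and deterministic matrices. *Annales Scientifiques de l'ENS*, 47.

Dykema, K. (1993). Free products of hyperfinite von Neumann algebras and free dimension. *Duke Mathematical Journal*, 69.

El Alaoui, A. and Montanari, A. (2019). On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

Fu, D., Jones, C., Sohn, Y., and Wein, A. S. (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

Gavish, M. and Donoho, D. L. (2017). Optimal shrinkage of singular values. *IEEE Transactions on Information Theory*, 63.

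Hong, D., Yang, F., Fessler, J. A., and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM Journal on Mathematics of Data Science*, 5.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121.

Li, G., Yang, D., Shen, H., and Nobel, A. B. (2014). Supervised singular value decomposition and its asymptotic properties. Manuscript.

Lock, E. F. (2024). Empirical Bayes linked matrix decomposition. arXiv:2408.00237.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17.

Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 55.

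Pisier, G. (2014). Quantum expanders and geometry of operator spaces. *Journal of the European Mathematical Society*, 16.

Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. *IEEE Journal on Selected Areas in Information Theory*, 1.

Rivasseau, V. (2007). Constructive matrix theory. *Journal of High Energy Physics*, 2007(09).

Saade, A., Krzakala, F., and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Advances in Neural Information Processing Systems*, 27.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50.

Shabalin, A. and Nobel, A. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. *Journal of Multivariate Analysis*, 118.

Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

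Thouless, D. J., Anderson, P. W., and Palmer, R. G. (1977). Solution of "Solvable model of a spin glass". *Philosophical Magazine*, 35.

Yang, X., Sen, S., and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

# Supplement: Proofs and Technical Details

For matrices, $o(1)$ refers to the operator norm. We write $|W|=(W^TW)^{1/2}$, and $P^\perp=I-P$ for a projection $P$.

# A Proof of Proposition 1

Eliminate the $Q_k$ from (4), add $sI$ inside the outer $h$, and call the resulting map $T_s$, for $0\le s\le1$. Since $h$ is operator monotone and operator concave, so is $T_s$. It is Lipschitz in the Frobenius norm, and its values lie between $(s/2)I$ and $(1-c)I$.

Let $s>0$. If $T_s^t(0)\succeq\theta T_s^t(I)$ with $\theta\in[0,1]$, concavity gives

$$T_s^{t+1}(0)\succeq\{\theta+(1-\theta)s/2\}\,T_s^{t+1}(I).$$

Hence $T_s$ has a unique fixed point $Q^{(s)}$, and

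$$\|T_s^{t+1}(A)-Q^{(s)}\|\le(1-s/2)^t\qquad(A\succeq0).\tag{10}$$

By monotonicity, $Q^{(s)}$ increases with $s$ and dominates every fixed point of $T_0$. So $Q=\lim_{s\downarrow0}Q^{(s)}$ is the largest solution of (4).

Put

$$D=I-Q^{(s)},\qquad C_k=\Sigma_k^{1/2}(I+\Sigma_k^{1/2}Q^{(s)}\Sigma_k^{1/2})^{-1}\Sigma_k^{1/2},\qquad \mathcal L(A)=\sum_k\gamma_kC_kAC_k.$$

The inequality $x/(1+x)^2\le h(x)$ gives $\mathcal L(Q^{(s)})\preceq Q^{(s)}D^{-1}$. The derivative of $T_s$ at $Q^{(s)}$ is the positive map $A\mapsto D\mathcal L(A)D$. It sends $Q^{(s)}\succ0$ to at most $(1-s/2)Q^{(s)}$, so its spectral radius is below one.

By the implicit function theorem, $\dot Q=dQ^{(s)}/ds\succeq0$ exists and equals $D\{I+\mathcal L(\dot Q)\}D$. Multiplying by $Q^{(s)}D^{-2}$ and taking traces gives

$$\operatorname{tr}(Q^{(s)}D^{-2}\dot Q)\le r+\operatorname{tr}(Q^{(s)}D^{-1}\dot Q).$$

Therefore $\operatorname{tr}\{(Q^{(s)})^2\dot Q\}\le r$. Integrating,

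$$\operatorname{tr}(Q^{(s)}-Q)^3\le\operatorname{tr}(Q^{(s)})^3-\operatorname{tr}Q^3\le3sr.\tag{11}$$

By (10) and (11), $R_*$ and $Q$ (in the norm $r^{-1/2}\|\cdot\|_F$) depend continuously on $(\gamma_k,\Sigma_k)$, uniformly in $r$.

The derivative of $T_s$ is similar to $\sum_k\gamma_kb_k\otimes b_k$, where $b_k=D^{1/2}C_kD^{1/2}$. In the limit $s\downarrow0$, this matrix has norm at most one, and $\|b_k-\Sigma_k\|_F\le C\|Q\|_F$. The displayed inequality of the proposition follows. In particular, $Q=0$ implies $\|\mathcal K\|\le1$. Conversely, $h(x)\le x$ gives $Q(I-Q)^{-1}\preceq\mathcal KQ$. So $Q\ne0$ implies $\langle Q,\mathcal KQ\rangle>\|Q\|_F^2$. ∎

# B Bounds on the Noise and Proof of Proposition 2

We use two results of Bandeira et al. (2023). Let $\mathcal X=A_0+\sum_ig_iA_i$ be a symmetric $d\times d$ Gaussian matrix. Let $\mathcal X_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular variables. Define $\sigma^2=\|\sum_iA_i^2\|$, $v^2=\|\operatorname{Cov}\mathcal X\|$, and $\sigma_*^2=\sup\operatorname{Var}\langle x,\mathcal Xy\rangle$ over unit vectors.

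- Their Theorem 2.1 states that, with probability at least $1-e^{-t^2}$, the spectrum of $\mathcal X$ lies within $C\{(v\sigma)^{1/2}\log^{3/4}d+\sigma_*t\}$ of that of $\mathcal X_{\rm free}$.
- Their Theorem 2.8 gives $\|\mathbb E(i\epsilon-\mathcal X)^{-1}-(\mathrm{id}\otimes\tau)(i\epsilon-\mathcal X_{\rm free})^{-1}\|\le v^2\sigma^2\epsilon^{-5}$.

Let $b$ be a bounded weight of width $m=O(r)$. Consider tuples $\zeta=(\xi,\eta_1,\dots,\eta_K)$ with $\xi\in\mathbb R^{p\times m}$ and $\eta_k\in\mathbb R^{n_k\times m}$. For an $n\times p$ matrix $W$, define

$$\mathcal J_W\zeta=\Big(\sum_kW_k^T\eta_kb_k^{1/2},\ (W_k\xi b_k^{1/2})_k\Big),\qquad \mathcal D\zeta=\Big(\xi\sum_k\gamma_kb_k,\ (\eta_kb_k)_k\Big),$$

and $\mathcal H_W=I+\mathcal D-\mathcal J_W$. Then $H_b$ is the Schur complement of $\mathcal H_X$ on the $\xi$ block.

For $\mathcal J_E$ we have $\sigma\le C$, $v^2\le Cm/p$ and $\sigma_*^2\le C/p$. The free version is $L+L^*$, where $L=\sum_iA_i\otimes l_i$ and the $l_i$ are creation operators. Thus $L^*ZL=\mathsf S(Z):=\mathbb E\mathcal J_EZ\mathcal J_E$, and $\mathsf S(I)=\mathcal D$. As in Lehner (1999), expanding $(Z^{-1/2}-Z^{1/2}L)^*(Z^{-1/2}-Z^{1/2}L)$ gives

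$$L+L^*\preceq Z^{-1}+\mathsf S(Z)\qquad(Z\succ0).$$

Let $P_0,P_1,\dots,P_K$ be projections of rank at most $r$ on $\mathbb R^p,\mathbb R^{n_1},\dots,\mathbb R^{n_K}$, independent of $E$. Let $\mathcal P$ apply them blockwise to $\zeta$. For $Z=\mathcal P^\perp+\sqrt{p/r}\,\mathcal P$, we have $Z^{-1}+\mathsf S(Z)\preceq\mathcal P^\perp+\mathcal D+C\sqrt{r/p}$. Condition 1 and Theorem 2.1 therefore give, for each $b$,

$$\mathcal J_E\preceq\mathcal P^\perp+\mathcal D+o(1)\quad\text{whp}.\tag{12}$$

The error and the probability are uniform over bounded weights of width $O(r)$.

**Lemma 1** *Uniformly over $W$ of rank $O(r)$ and bounded norm,*
$$\langle E,W\rangle\le\|WP_0^\perp\|_*+\sum_k\sqrt{\gamma_k}\,\|P_k^\perp W_k\|_*+o(r),$$
*where the error is $o(r)$ in $L^1$.*

Proof. Consider the supremum of $\langle\zeta,(\mathcal J_E-\mathcal P^\perp-\mathcal D)\zeta\rangle$ over $\zeta$ whose blocks have bounded operator norm. By (12) its median is $o(r)$. It is $C\sqrt r$-Lipschitz in $E$, so it exceeds $\epsilon r$ with probability at most $e^{-c\epsilon^2rp}$. An operator-norm net for the $b_k^{1/2}$ has $e^{O(r^2)}$ points. Hence, uniformly over bounded $b$ and $\zeta$, with $W_k=\eta_kb_k^{1/2}\xi^T$,

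$$2\langle E,W\rangle\le\|P_0^\perp\xi\|_F^2+\sum_k\|\eta_kb_k^{1/2}\|_F^2+\sum_k\Big(\|P_k^\perp\eta_k\|_F^2+\gamma_k\|\xi b_k^{1/2}\|_F^2\Big)+o_P(r).$$

For bounded matrices $A,A'$ with $m$ columns and $\epsilon>0$, there is $S\succ0$ with $\|S\|,\|S^{-1}\|\le C_\epsilon$ and

$$\|AS^{-1/2}\|_F^2+\|A'S^{1/2}\|_F^2\le2\|AA'^T\|_*+\epsilon m.$$

Indeed, solve $S(A'^TA'+\epsilon'I)S=A^TA+\epsilon'I$ with $\epsilon'$ small.

Write $W=A\xi_0^T$, where $\xi_0$ has orthonormal columns. Apply this fact to $(A,P_0^\perp\xi_0)$, and set $\xi=\xi_0S^{1/2}$ and $\widetilde A=AS^{-1/2}$. Apply it again to each pair $(P_k^\perp\widetilde A_k,\sqrt{\gamma_k}\,\xi)$ to obtain $b_k$, and set $\eta_k=\widetilde A_kb_k^{-1/2}$. Letting $\epsilon\to0$ proves the bound in probability. The error is at most $Cr\|E\|$, so the bound also holds in $L^1$. ∎

**Lemma 2** *Fix a weight $b$ with $\lim\|\sum_k\gamma_kb_k\otimes b_k\|<1$, and write $\mathcal K_bA=\sum_k\gamma_k\Sigma_kAb_k$. Whp, for all $A\in\mathbb R^{r\times m}$ with $\|A\|_F=1$ simultaneously, there is $\xi$ with*
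$$\|\xi\|_F\le C_b,\qquad V^T\xi=A+o(1),\qquad H_b\xi=V(A-\mathcal K_bA)+o(1).$$

Proof. We have $\|L^t\|^2=\|\mathsf S^t(I)\|$. On the $\xi$ block, $\mathsf S^2$ acts through $Z\mapsto\sum_k\gamma_kb_kZb_k$. So $\|L^t\|$ decays geometrically. The free version of $\mathcal H_E$ is $(I-L)^*(I-L)$, which is therefore at least $c>0$. Its inverse has vacuum expectation $I$, because $L^*$ annihilates the vacuum.

The two quoted theorems now give $\mathcal H_E\succeq c/2$ whp and $\mathbb E(\mathcal H_E-i\epsilon)^{-1}=I+O(\epsilon)+o(1)$. Each bilinear form of this resolvent in unit vectors is $C\epsilon^{-2}$-Lipschitz in $E$. Gaussian concentration and a net of size $e^{O(r)}$ yield

$$\mathcal P\mathcal H_E^{-1}\mathcal P=\mathcal P+o_P(1).$$

Let $\mathcal P$ project on the column spaces of $V$ and the $U_k$. Put $\zeta_0=(VA,(U_kAb_k^{1/2})_k)$ and $\zeta=\mathcal H_E^{-1}\zeta_0$, so that $\mathcal P\zeta=\zeta_0+o(1)$. Since $U_k^TU_k=\gamma_k\Sigma_k+o_P(1)$,

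$$\mathcal H_X\zeta=\zeta_0-\mathcal J_M\zeta_0+o(1)=\big(V(A-\mathcal K_bA),0,\dots,0\big)+o(1).$$

Taking the Schur complement proves the lemma. ∎

**Proof of Proposition 2.** Fix any weight $b$ of width $m$, and suppose $V^T\xi=0$. Choose the $\eta_k$ that minimize $\langle\zeta,\mathcal H_X\zeta\rangle$. Then $\|\zeta\|\le C\|\xi\|_F$, and by (12),

$$\langle\xi,H_b\xi\rangle=\langle\zeta,\mathcal H_E\zeta\rangle\ge-o(1)\|\xi\|_F^2.$$

So whp $H_b$ has at most $rm$ eigenvalues below any fixed negative level. Each expansion multiplies the dimension by at most $K+1$. The first two steps are linear algebra. The last maximizes an explicit Lipschitz concave function over an operator-norm ball, which the ellipsoid method does in polynomial time. ∎

# C Proof of Theorem 1

Apply independent Haar rotations to $\mathbb R^p$ and to each stratum. This leaves the risk of an equivariant estimator unchanged. The resulting Haar frames can be realized as the polar factors of independent Gaussian matrices $V$ and $Z_k$, with $r$ columns and entry variances $1/p$ and $1/n_k$. In Sections C and D, $V$ denotes this Gaussian matrix, which differs from its polar factor by $o_P(1)$. Put

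$$A_k=(\gamma_k\Sigma_k)^{1/2},\qquad \bar M_k=Z_kA_kV^T,\qquad \bar X=\bar M+E.$$

Then $\|X-\bar X\|=\|M-\bar M\|\to0$ in every $L^t$.

Call a random matrix *tame* if its operator norm is bounded in every $L^t$. Write $A\approx A'$ if $\mathbb E\|A-A'\|_F^2=o(r)$. Among tame matrices of rank $O(r)$, this relation is preserved by multiplication by tame matrices.

**Lemma 3** *There are a $\sigma$-field $\mathcal F\supset\sigma(\bar X)$ and $\mathcal F$-measurable matrices $\widehat V,\widehat Z_k$, with $\widehat V^T\widehat V=Q$ and $\widehat Z_k^T\widehat Z_k=Q_k$, such that the matrix $M^*$ with blocks $\widehat Z_kA_k\widehat V^T$ has these properties.*

*(a) $\mathbb E(\bar M\mid\mathcal F)\approx M^*$.*

*(b) $W^TV\approx W^T\widehat V$ and $W^TZ_k\approx W^T\widehat Z_k$ for every tame $\mathcal F$-measurable $W$ of rank $O(r)$.*

*(c) $\mathbb E\langle\bar X,M^*\rangle=\|M^*\|_F^2+\operatorname{tr}Q+\sum_k\gamma_k\operatorname{tr}Q_k+o(r)$.*

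Proof. We add a little side information, in the spirit of Montanari (2008). Fix $s\in(0,1]$ and let $\theta=(Z_1,\dots,Z_K,V,\bar M)$. Let $\mathcal F$ be generated by

$$\bar X,\qquad V^\sharp=sV+\sqrt sE',\qquad \delta\theta+\sqrt\delta E'',$$

where $E',E''$ are fresh Gaussian noises of variance $1/p$. Let $\mathcal C=\operatorname{Cov}(\theta\mid\mathcal F)$. The Gaussian channel identity

$$\frac d{d\delta}\mathbb E\operatorname{tr}\mathcal C=-p\,\mathbb E\|\mathcal C\|_F^2$$

(Payaró and Palomar, 2009), together with $\mathbb E\operatorname{tr}\mathcal C\le Cr$, gives some $\delta\le\sqrt{r/p}$ with $\mathbb E\|\mathcal C\|_F^2\le C\sqrt{r/p}$.

For now, let hats denote conditional means, and put $\widehat Q=\widehat V^T\widehat V$ and $\widehat Q_k=\widehat Z_k^T\widehat Z_k$. The matrices $\mathbb E(VV^T\mid\mathcal F)-\widehat V\widehat V^T$, $\mathbb E(Z_kZ_k^T\mid\mathcal F)-\widehat Z_k\widehat Z_k^T$ and $\mathbb E(\bar M_k\mid\mathcal F)-\widehat Z_kA_k\widehat V^T$ are sums of $r$ covariance blocks. Their squared Frobenius norms are thus at most $Cr\|\mathcal C\|_F^2$. This proves (a), and pairing with $WW^T$ proves (b).

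The posterior of $Z_k$ given $V$ is Gaussian, and so is that of $V$ given the $Z_k$. Also $V^TV$ and $Z_k^TZ_k$ equal $I+o(1)$, and the observations involving $\delta$ have norm $o(1)$. Averaging the two Gaussian conditional means gives

$$\widehat Z_k(\gamma_kI+A_k^2)\approx\bar X_k\widehat VA_k,\qquad \widehat V\Big((1+s)I+\sum_kA_k^2\Big)\approx\sum_k\bar X_k^T\widehat Z_kA_k+V^\sharp.\tag{13}$$

For a standard Gaussian vector $g$ and a smooth vector field $u$, two integrations by parts give

$$\mathbb E(g\cdot u-\operatorname{div}u)^2\le\mathbb E\|u\|^2+\mathbb E\|\nabla u\|_F^2.$$

Apply this conditionally on $\theta$, with $g=\sqrt pE_k$ and $u_{ij}=p^{-1/2}(Z_k)_{i\alpha}\widehat V_{j\beta}$, and sum over $\alpha,\beta\le r$. We have $\partial\widehat V/\partial g_{ij}=\sqrt p\operatorname{Cov}(V,\bar M_{k,ij}\mid\mathcal F)$. The right side is therefore at most

$$\mathbb E\,\|Z_k\|_F^2\big(\|\widehat V\|_F^2/p+\|\mathcal C\|_F^2\big)=o(r),$$

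since $\|Z_k\|_F^2\le2r$ outside an event of probability $e^{-cp}$. Using (b), we obtain

$$Z_k^TE_k\widehat V\approx Z_k^T\,\mathbb E\{Z_kA_kV^T(V-\widehat V)\mid\mathcal F\}\approx\widehat Q_kA_k(I-\widehat Q),$$

and hence

$$\widehat Z_k^T\bar X_k\widehat V\approx Z_k^T\bar X_k\widehat V\approx A_k\widehat Q+\widehat Q_kA_k(I-\widehat Q).\tag{14}$$

Multiply the two relations in (13) by $\widehat Z_k^T$ and $\widehat V^T$. Insert (14) and $\widehat V^TV^\sharp\approx V^TV^\sharp\approx sI$. This gives

$$\widehat Q_k\approx h(\Sigma_k^{1/2}\widehat Q\Sigma_k^{1/2}),\qquad \widehat Q\approx h\Big(sI+\sum_kA_k\widehat Q_kA_k\Big).$$

So $\widehat Q\approx T_s^t(\widehat Q)$ for every fixed $t$, and (10) gives $\widehat Q\approx Q^{(s)}$. Now let $s\to0$ sufficiently slowly. By (11), $\widehat Q\approx Q$ and $\widehat Q_k\approx Q_k$.

Finally, replace $\widehat V$ and $\widehat Z_k$ by their polar factors times $Q^{1/2}$ and $Q_k^{1/2}$. This preserves all the relations, because $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$. Part (c) follows by multiplying (14) by $A_k$, taking traces, and using (4). ∎

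Put $f(x)=x^2/(1-x)$ and $g(x)=x^2/(1+x)$. Equations (4) give the exact identities

$$M^{*T}M^*=f(\widehat V\widehat V^T),\quad M_k^*M_k^{*T}=\gamma_kf(\widehat Z_k\widehat Z_k^T),\quad M_k^{*T}M_k^*=\gamma_kg(\widehat V\Sigma_k\widehat V^T).\tag{15}$$

With (a), they show that

$$r^{-1}\mathbb E\|M-M^*\|_F^2=R_*+o(1).\tag{16}$$

Also $\|M^*\|^2\le\|\sum_k\gamma_k\Sigma_k\|$, while $V^TX^TXV=\sum_k\gamma_k(\Sigma_k+I)+o_P(1)$. So $\|M^*\|\le\|X\|\le C_0$ whp, for a constant $C_0$.

**Lemma 4** *There is $c>0$ such that, for every fixed $C_1$, uniformly over $\operatorname{rank}W\le C_1r$ and $\|W\|\le C_0$,*
$$\mathcal G(W)\le\mathcal G(M^*)-c\|W-M^*\|_4^4+o_P(r).$$

Proof. Replacing $X$ by $\bar X$ changes $\mathcal G$ by $o_P(r)$ on this set, so we work with $\bar X$. Put $\phi_\gamma(t)=\psi_\gamma(t)-t^2/4$. Then

$$\mathcal G(W)=\langle\bar M,W\rangle-\tfrac12\|W\|_F^2+\langle E,W\rangle-\phi_1(W)-\sum_k\phi_{\gamma_k}(W_k).$$

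The derivative $\phi_\gamma'$ is positive and $\frac12$-Lipschitz, and $\phi_\gamma'(\sqrt{\gamma f(x)})=\sqrt{\gamma(1-x)}$.

We first prove a deterministic inequality. Let $W,W_0$ be bounded, and put $S=|W|$, $S_0=|W_0|$, $D=\phi_\gamma'(S)$ and $D_0=\phi_\gamma'(S_0)$. The factorization $SD_0=(SD)^{1/2}\cdot(SD^{-1})^{1/2}D_0$ gives

$$\|WD_0\|_*\le\tfrac12\operatorname{tr}(SD)+\tfrac12\operatorname{tr}(D_0SD^{-1}D_0)=\operatorname{tr}(SD_0)+\tfrac12\operatorname{tr}\{(D_0-D)SD^{-1}(D_0-D)\}.$$

The last term is at most $C\|S-S_0\|_F^2$. The scalar inequality $\phi_\gamma(y_0)+\phi_\gamma'(y_0)(y-y_0)-\phi_\gamma(y)\le(y-y_0)^2/4$ passes to traces on expanding in the eigenbases of $S$ and $S_0$. The Araki–Yamagami inequality states that $\|S-S_0\|_F^2\le2\|W-W_0\|_F^2$. Together these give

$$\|WD_0\|_*-\phi_\gamma(W)\le\operatorname{tr}(S_0D_0)-\phi_\gamma(W_0)+C\|W-W_0\|_F^2.\tag{17}$$

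Now let $W$ be $\mathcal F$-measurable. Apply Lemma 1 with the projections on the column spaces of $V$ and the $Z_k$. By Lemma 3(b),

$$WP_0^\perp W^T\approx W(I-\widehat V\widehat V^T)W^T.$$

By (15), $(I-\widehat V\widehat V^T)^{1/2}=\phi_1'(|M^*|)$. Hence $\|WP_0^\perp\|_*=\|W\phi_1'(|M^*|)\|_*+o(r)$ in $L^1$. In the same way,

$$\sqrt{\gamma_k}\,\|P_k^\perp W_k\|_*=\|W_k^T\phi_{\gamma_k}'(|M_k^{*T}|)\|_*+o(r).$$

Apply (17) to $(W,M^*)$ and to each $(W_k^T,M_k^{*T})$. The terms $\operatorname{tr}(S_0D_0)$ equal $\operatorname{tr}Q$ and $\gamma_k\operatorname{tr}Q_k$. By Lemma 3(a), $\mathbb E\{\langle\bar M,W\rangle-\frac12\|W\|_F^2\}\le\frac12\|M^*\|_F^2+o(r)$. Adding these bounds and using Lemma 3(c),

$$\mathbb E\{\mathcal G(W)-\mathcal G(M^*)-C\|W-M^*\|_F^2\}\le o(r).$$

We may assume $C_1\ge1$. Choose $W$ to maximize the expression in braces. The maximum is nonnegative, so it is $o_P(r)$.

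Apply this uniform bound, with $C_1+1$ in place of $C_1$, to $M^*+t(W-M^*)$. Concavity gives

$$\mathcal G(W)-\mathcal G(M^*)\le Ct\|W-M^*\|_F^2+o_P(r)/t.$$

Letting $t\to0$ slowly, $\sup\mathcal G(W)\le\mathcal G(M^*)+o_P(r)$.

Finally, $\psi_1(t)-ct^4$ is convex and increasing on $[0,C_0]$ for small $c$. The Clarkson–McCarthy inequality $\|A+A'\|_4^4+\|A-A'\|_4^4\le8(\|A\|_4^4+\|A'\|_4^4)$ then gives

$$\mathcal G\big(\tfrac12(W+M^*)\big)\ge\tfrac12\mathcal G(W)+\tfrac12\mathcal G(M^*)+\tfrac c{16}\|W-M^*\|_4^4.$$

The left side is at most $\mathcal G(M^*)+o_P(r)$, which proves the lemma. ∎

Lemma 4 and (16) prove the second assertion of Theorem 1, because $\|A\|_F^4\le\operatorname{rank}(A)\|A\|_4^4$.

For the first assertion, Lemma 3(a) bounds the Bayes risk for $\bar M$ below by $R_*-o(1)$. We transfer this bound to $M$. Let $\mathcal I(t)$ and $\rho(t)$ be the mutual information and the Bayes risk for $M$ given $\sqrt tM+E$. Define $\bar{\mathcal I}$ and $\bar\rho$ in the same way for $\bar M$.

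The gradient formula for Gaussian channels (Payaró and Palomar, 2009) gives $\mathcal I'=rp\rho/2$, and likewise for $\bar{\mathcal I}$. It also shows that, along $M_u=\bar M+u(M-\bar M)$, the mutual information has derivative

$$pt\,\mathbb E\langle M_u-\mathbb E(M_u\mid\text{data}),\,M-\bar M\rangle=o(rp).$$

Thus $\mathcal I=\bar{\mathcal I}+o(rp)$. Since $\rho$ and $\bar\rho$ are nonincreasing, integration over $[1,1+\epsilon]$ gives $\rho(1)\ge\bar\rho(1+\epsilon)-o(1)$. Let $\epsilon\to0$, using the uniform continuity of $R_*$ from Section A. ∎

# D Proofs of Theorem 2 and Corollary 1

In this section $P_\ell$ denotes the projection on $\mathcal S_\ell$. The matrix $M^*P_J$ is feasible whp, and

$$\mathcal G(M^*P_J)\ge\mathcal G(M^*)-C\sqrt r\,\|P_J^\perp\widehat V\|_F.$$

By Proposition 2, Lemma 4 applies to the solution of the M step. Truncation to rank $r$ at most doubles its Schatten-4 distance from $M^*$. Hence

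$$\|\widehat M_J-M^*\|_F^4\le Cr^{3/2}\|P_J^\perp\widehat V\|_F+o_P(r^2),$$

with $C$ independent of $J$. By (16) and uniform integrability, it suffices to show that, for every $\epsilon>0$,

$$\lim_{J\to\infty}\limsup_{p\to\infty}\mathbb P\big(\|P_J^\perp\widehat V\|_F^2\ge\epsilon r\big)=0.\tag{18}$$

*A preliminary fact.* Let $\mathcal N_{b,j}$ be the spectral projection of $H_b$ below $-1/j$. For fixed $b$ and $j$,

$$\|\mathcal N_{b,j}\{(V-\widehat V)\otimes I_m\}\|_F^2=o_P(r).\tag{19}$$

To see this, take a continuous function $\chi$ between the indicators of $(-\infty,-1/j)$ and $(-\infty,-1/(2j))$. Then $\mathcal N_{b,j}\preceq\chi(\bar H_b)+o_P(1)$, where $\bar H_b$ is built from $\bar X$. The partial trace of $\chi(\bar H_b)$ over $\mathbb R^m$ is bounded and $\mathcal F$-measurable. It has rank $O(r)$ whp, by the proof of Proposition 2. Lemma 3(b), applied to its square root, gives (19).

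*Reduction to a deterministic sequence.* Suppose that (18) fails. We need Lemma 4 with $C_1=1$, Lemma 2 for rational $b$, and (19) for rational $b$ and integer $j$. These are countably many statements in probability, none involving $J$. So we can choose a sequence $J,p\to\infty$, and one realization for each term, along which they all hold and $\|P_J^\perp\widehat V\|_F^2\ge\epsilon r$. From here on, $A\approx A'$ means $\|A-A'\|_F^2=o(r)$ along this sequence. We construct a hidden component.

*Step 1: the subspace splits $M^*$.* Choose $\ell<J$ with $\|M^*(P_{\ell+1}-P_\ell)\|_F^2\le Cr/J$, and put $P=P_\ell$. Let $P'$ be the block diagonal projection on $\bigoplus_kX_k\mathcal S_\ell$. By construction,

$$P'^\perp XP=0,\qquad P'XP^\perp=P'X(P_{\ell+1}-P_\ell).$$

The reflected matrix $M^{**}=(2P'-I)M^*(2P-I)$ has the same penalty in (9) as $M^*$. Moreover,

$$|\langle X,M^*-M^{**}\rangle|\le2\|X\|\,\|M^*(P_{\ell+1}-P_\ell)\|_*=o(r).$$

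Lemma 4 forces $M^{**}\approx M^*$. Thus $P$ commutes, up to $\approx$, with every $M_k^{*T}M_k^*$. By (15) and polynomial approximation of $f^{-1}$ and $g^{-1}$, the same holds for $\widehat V\widehat V^T$ and every $\widehat V\Sigma_k\widehat V^T$.

This extends to $\widehat V\Sigma_w\widehat V^T$ for every word $w$, by induction on its length. Indeed, (4) gives $\Sigma_kQ\Sigma_k\preceq CQ$, and so $\Sigma_wQ\Sigma_w^T\preceq C_wQ$. Therefore the matrix

$$\widehat V\Sigma_k\Sigma_w\widehat V^T-(\widehat V\Sigma_k\widehat V^T)(\widehat V\widehat V^T+tI)^{-1}(\widehat V\Sigma_w\widehat V^T)=\widehat V\Sigma_k\,t(Q+tI)^{-1}\Sigma_w\widehat V^T$$

has rank at most $r$ and norm at most $C_w\sqrt t$, for any $t>0$.

*Step 2: the missed part lies in a direct summand.* Put $\Delta=\widehat V^TP^\perp\widehat V$. Then $0\preceq\Delta\preceq Q$ and $\operatorname{tr}\Delta\ge\epsilon r$. Step 1 gives $P\widehat V\Sigma_w\Delta\approx0$ for every $w$. For a small constant $\alpha>0$, the series

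$$\Omega=\sum_w\alpha^{|w|}\Sigma_w\Delta^2\Sigma_w^T,$$

which includes the empty word, converges uniformly. It satisfies

$$\Omega\succeq\Delta^2,\qquad \alpha\Sigma_k\Omega\Sigma_k\preceq\Omega,\qquad P\widehat V\Omega^{1/2}\approx0.$$

Pass to a subsequence on which the spectral distribution of $\Omega$ converges. Let $\Pi=1\{\Omega>t\}$, where $t\to0$ so slowly that $P\widehat V\Pi\approx0$ and $\Omega$ has $o(r)$ eigenvalues in $(t^2,t]$.

Since $\|1\{\Omega\le t^2\}\Sigma_k\Pi\|^2\le t/\alpha$, we get $\Pi^\perp\Sigma_k\Pi\approx0$. Since $\|\Pi^\perp\Delta\|^2\le t$, we get $\operatorname{tr}(\Pi Q)\ge\operatorname{tr}(\Pi\Delta)\ge\epsilon r-o(r)$. So $\Pi$ has the first and third properties of a hidden component.

*Step 3: its bulk edge is at most one.* Pass to a subsequence on which the $\Pi\Sigma_k\Pi$ have limits $\sigma_k$. Suppose that $\|\sum_k\gamma_k\sigma_k\otimes\sigma_k\|>1$. Then some finite-dimensional compression $b'$ of the $\sigma_k$ has

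$$\lambda=\Big\|\sum_k\gamma_kb_k'\otimes b_k'\Big\|>1,\qquad \Big\|\sum_k\gamma_k\sigma_k\otimes b_k'\Big\|\ge\lambda.$$

A rational weight $b$ near $\lambda^{-3/4}b'$ therefore satisfies

$$\Big\|\sum_k\gamma_kb_k\otimes b_k\Big\|<1<\Big\|\sum_k\gamma_k\sigma_k\otimes b_k\Big\|.$$

By faithfulness of the trace, $\sum_k\gamma_k\Pi\Sigma_k\Pi\otimes b_k$ has at least $cr$ orthonormal eigenvectors $A^{(i)}=\Pi A^{(i)}$ with eigenvalues at least $1+c$.

Fix $j$. For large $J$, the D step ensures that $\mathcal N_{b,j}\preceq P\otimes I$. Hence $P\widehat V\Pi\approx0$ and (19) give $\mathcal N_{b,j}(V\Pi\otimes I)\approx0$. Together with $\Pi^\perp\Sigma_k\Pi\approx0$, this gives

$$\sum_i\|\mathcal N_{b,j}V(A^{(i)}-\mathcal K_bA^{(i)})\|_F^2=o(r).$$

Choose an index $i$ whose term is $o(1)$, and take the corresponding $\xi$ from Lemma 2. Then $\langle\xi,H_b\xi\rangle\le-c+o(1)$. But $\mathcal N_{b,j}H_b\xi=o(1)$, so $\langle\xi,H_b\xi\rangle\ge-C_b^2/j-o(1)$. These bounds conflict for large $j$.

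Thus $\Pi$ is a hidden component, contrary to assumption. This proves Theorem 2. ∎

**Proof of Corollary 1.** Suppose that $\Pi$ is a hidden component.

(a) Pad the blocks $\Sigma^{(i)}$ with zeros to a common size, and let $\Pi^{(i)}$ be the diagonal blocks of $\Pi$. Along a subsequence, $r^{-1}\sum_i\delta_{(\Sigma^{(i)},\Pi^{(i)})}$ converges to a measure $\mu$ on pairs $(\sigma,\pi)$ in which $\pi\succeq0$ commutes with each $\sigma_k$. By polynomial approximation, the bulk edge condition gives $\operatorname{tr}\{(\Pi\otimes\Pi)(\mathcal K-I)_+\}=o(r^2)$. Hence

$$\iint\operatorname{tr}\Big\{(\pi\otimes\pi')\Big(\sum_k\gamma_k\sigma_k\otimes\sigma_k'-I\Big)_+\Big\}\,d\mu\,d\mu=0.$$

The integrand is continuous and nonnegative, so it vanishes on the diagonal of the support. Proposition 1, applied on the range of $\pi$, gives $\pi Q(\sigma)=0$ there. Since $Q$ is block diagonal and continuous in the blocks, $\operatorname{tr}(\Pi Q)=o(r)$. This is a contradiction.

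(b) Along a subsequence, $r^{-1}\operatorname{tr}(\Pi\Sigma_w)$ and $r^{-1}\operatorname{tr}(\Pi^\perp\Sigma_w)$ converge to positive traces with sum $\tau$. The first is nonzero, so by homogeneity it is a positive multiple of $\tau$. The matrices $\Pi\Sigma_k\Pi$ then have bulk edge $\Lambda>1$, again a contradiction. ∎

# E Proofs of Theorem 3 and Corollary 2

Here $\Sigma_K=L_KL_K^T$ and $\Sigma_k=L_KL_K^T+L_kL_k^T$ for $k<K$. Multiply $X$ and $M$ by $\sqrt p$. The noise is then standard, and given the $G_i$, the rows of $U_k$ are independent $\mathcal N(0,\Sigma_k)$. We must show that a polynomial of degree $D\le cr$ reduces the mean squared error by at most $Cr^2$.

*Step 1: reduction to cumulants.* This step is due to Schramm and Wein (2022). Let $\kappa_j$ be the $j$th cumulant tensor of $M$. For a scalar polynomial $\varphi$ of degree at most $D$, the cumulant expansion and Bessel's inequality for Hermite polynomials of $E$ give

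$$\mathbb E\,M_{\alpha}\varphi(X)=\sum_{j\le D}\frac{\langle\kappa_{j+1}(\alpha,\cdot),\mathbb E\nabla^j\varphi(X)\rangle}{j!},\qquad \mathbb E\varphi(X)^2\ge\sum_{j\le D}\frac{\|\mathbb E\nabla^j\varphi(X)\|_F^2}{j!}.$$

By Cauchy–Schwarz, the reduction in error is at most $\sum_{j\le D}\|\kappa_{j+1}\|_F^2/j!$.

For a homogeneous polynomial $\Phi$ of degree $e$ with symmetric coefficient tensor $S$, define $\|\Phi\|^2=e!\,\|S\|_F^2$. Let $\Psi_{2d}$ be the part of degree $2d$ in the formal series $\log\mathbb Ee^{\langle T,M\rangle}$. The odd parts vanish, so the bound equals

$$\sum_{2d\le D+1}2d\,\|\Psi_{2d}\|^2.\tag{20}$$

Integrating over $U$ and then $V$ gives

$$\mathbb E(e^{\langle T,M\rangle}\mid G)=\det\Big(I-p^{-1}\sum_kT_k^TT_k\otimes\Sigma_k\Big)^{-1/2}=\exp\sum_{|w|\ge1}\frac{t_w(T)\operatorname{tr}\Sigma_w}{2|w|\,p^{|w|}},$$

where $t_w(T)=\operatorname{tr}\prod_iT_{k_i}^TT_{k_i}$.

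For a composition $\ell=(\ell_1,\dots,\ell_j)$ of $d$, cut each word $w$ of length $d$ into consecutive words $w^1,\dots,w^j$ of these lengths. Let $c_\ell(w)$ be the joint cumulant of $\operatorname{tr}\Sigma_{w^1},\dots,\operatorname{tr}\Sigma_{w^j}$. Then

$$\Psi_{2d}=\sum_j\sum_\ell\frac{p^{-d}\,\Phi_\ell}{j!\prod_a2\ell_a},\qquad \Phi_\ell=\sum_{|w|=d}c_\ell(w)\prod_at_{w^a}.$$

Put $\gamma^w=\prod_i\gamma_{k_i}$ and $\|c_\ell\|^2=\sum_w\gamma^wc_\ell(w)^2$.

*Step 2: trace polynomials are almost orthogonal.* A *diagram* consists of two pairings of the $2d$ tensor slots, with a colour $k$ on each pair of the first. Its tensor is the indicator of two requirements. Row indices joined by the first pairing agree and lie in the stratum of their colour. Column indices joined by the second pairing agree. A diagram with colours $w$ has squared norm $p^{2d}\gamma^w$.

For a pairing $\beta$, we have $\sum_{\beta'}p^{\mathrm{loops}(\beta,\beta')}=p(p+2)\cdots(p+2d-2)$. So the Gram matrix of the normalized diagram tensors has nonnegative entries and row sums

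$$\prod_{i<d}(1+2i/p)\prod_k\prod_{i<d_k}(1+2i/n_k)\le e^{Cd^2/p},$$

where $d_k$ counts the pairs of colour $k$. At the cost of this factor, we may treat distinct diagrams as orthogonal.

Before symmetrization, $\Phi_\ell$ is a combination of colourings of one pair of pairings, with loops of lengths $2\ell_a$. At most $j!\prod_a2\ell_a$ permutations of the slots fix this pair. Averaging over all $(2d)!$ permutations therefore gives

$$\|\Phi_\ell\|^2\le e^{Cd^2/p}\,p^{2d}\,j!\prod_a(2\ell_a)\,\|c_\ell\|^2.$$

It follows that

$$\|\Psi_{2d}\|\le e^{Cd^2/p}\sum_j\sum_\ell\|c_\ell\|.\tag{21}$$

*Step 3: independent copies see only the bulk.* Let $\Sigma'$ be an independent copy of $\Sigma$, and put $\mathcal K'=\sum_k\gamma_k\Sigma_k\otimes\Sigma_k'$. We claim that $\|\mathcal K'\|\le\Lambda+o_P(1)$.

We use the coupling of Collins and Male (2014). Write $G_i=O|G_i|$ with $O$ Haar orthogonal. The matrix $|G_i|$ is orthogonally invariant, and so is $\widetilde O+\widetilde O^T$ for a second Haar matrix $\widetilde O$. Their ordered eigenvalues converge uniformly to continuous, strictly increasing quantile functions. Matching their eigenvectors gives $G_i=O\varphi(\widetilde O+\widetilde O^T)+o_P(1)$, for a fixed continuous $\varphi$. So, up to an arbitrarily small error in norm, each $\Sigma_k$ is a fixed polynomial in independent Haar orthogonal matrices.

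Chen et al. (2024, Theorem 1.5) show the following. A polynomial of bounded degree in independent Haar orthogonal matrices, with coefficients of dimension at most $N^2$, has norm at most $1+o_P(1)$ times its norm at free Haar unitaries, uniformly in the coefficients. Conditioning on $\Sigma'$, we get

$$\|\mathcal K'\|\le\Big\|\sum_k\gamma_k\sigma_k\otimes\Sigma_k'\Big\|+o_P(1).$$

The same theorem shows that $\Sigma'$ converges strongly to $\sigma$. The reduced $C^*$-algebra of a free group is exact, and strong convergence persists under tensoring with an exact algebra. The last norm thus tends to (6), which proves the claim.

Fix $\Lambda<\lambda'<\lambda<1$. On the convex set where all $\|G_i\|,\|G_i'\|\le3$, the function $\|\mathcal K'\|$ is $C$-Lipschitz. Gaussian concentration gives $\mathbb P(\|\mathcal K'\|>\lambda')\le Ce^{-cN}$. Also $\mathbb E\|\mathcal K'\|^{2t}\le C^t$ for $t\le N$. By Cauchy–Schwarz, for a small $c_1>0$ and large $N$,

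$$(\mathbb E\|\mathcal K'\|^t)^{1/t}\le\lambda,\qquad (\mathbb E\|G_i\|^t)^{1/t}\le C\qquad(1\le t\le c_1N).\tag{22}$$

*Step 4: cumulants of traces.* We use the tree formula of Brydges and Kennedy (1987) and Abdesselam and Rivasseau (1995), in the manner of Rivasseau (2007). For polynomials $F_1,\dots,F_j$ of a standard Gaussian vector, it states that

$$\kappa(F_1,\dots,F_j)=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\mathbb E_u\Big[\prod_{\{a,a'\}\in\mathcal T}(\nabla_a\cdot\nabla_{a'})\prod_aF_a(g^a)\Big]du.$$

The sum is over trees on $\{1,\dots,j\}$. Under $\mathbb E_u$, the $g^a$ are jointly Gaussian and individually standard. The correlation of $g^a$ and $g^{a'}$ is the least $u_e$ on the path joining $a$ and $a'$.

Take $F_a=\operatorname{tr}\Sigma_{w^a}$ and fix $\mathcal T$. Each of the $2(j-1)$ derivatives selects one letter of its word. Expand the selected letters into monomials. Then fix their colours, their monomials, and the occurrences of the $G_i$ that are differentiated. This gives at most $C^{j-1}\prod_a\ell_a^{\deg(a)}$ terms.

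In each term, every edge contributes $N^{-1}$ and a sum over two inserted matrix units. After transposing one trace if necessary, we evaluate this sum by

$$\sum_{x,y\le N}\operatorname{tr}\{A(I_m\otimes e_{xy})\}\operatorname{tr}\{A'(I_m\otimes e_{yx})\}=\sum_{\alpha,\beta\le m}\operatorname{tr}\{A(e_{\alpha\beta}\otimes I_N)A'(e_{\beta\alpha}\otimes I_N)\}.$$

Because $\mathcal T$ is a tree, each edge merges two distinct traces. We are left with $m^{2(j-1)}$ single traces. Each contains every unselected letter once, in an order that does not depend on the colours of those letters. Transposition does not change these letters, as they are symmetric. Each trace also contains at most $C(j-1)$ further factors, which are Gaussian matrices or bounded deterministic ones.

Regard the expectation of one such trace as an array indexed by $w$. To compute its squared weighted norm, multiply by an independent copy, and use $\operatorname{tr}A\operatorname{tr}A'=\operatorname{tr}(A\otimes A')$. Summing over the colour of an unselected letter produces a factor distributed as $\mathcal K'$. There are at least $d-2(j-1)$ such factors, and at most $Cd$ factors in all. For $d\le cr$, Hölder's inequality and (22) bound the squared norm by $r^2C^{j-1}\lambda^d$.

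Cayley's formula gives $\sum_{\mathcal T}\prod_a\ell_a^{\deg(a)}=d^{j-2}\prod_a\ell_a$. The triangle inequality now yields

$$\|c_\ell\|\le r\lambda^{d/2}(Cd/r)^{j-1}\prod_a\ell_a.$$

*Step 5: summation.* Put $y=\lambda^{1/4}$. Since $\sum_{i\ge1}iy^i\le(1-y)^{-2}$, we have $\sum_\ell\prod_a\ell_a\le y^{-d}(1-y)^{-2j}$. For $d\le cr$ with $c$ small, the sum over $j$ in (21) is geometric. As $d/p\to0$, we get

$$\|\Psi_{2d}\|\le Cr\,e^{Cd^2/p}\lambda^{d/4}\le Cr\lambda^{d/8}.$$

So (20) is at most $Cr^2$, which proves Theorem 3. ∎

**Proof of Corollary 2.** The second assertion is Theorem 3. For the first, Lemma 3(a), applied given the $G_i$, bounds the Bayes risk below by $\mathbb ER_*-o(1)$. Realize the parameters so that their joint moments converge and their norms stay bounded almost surely. Corollary 1(b) applies to almost every realization. The loss is at most $C(\|X\|^2+\|M\|^2)$, so we may average over the prior. ∎

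# F Details of the Examples and Proof of Theorem 4

Let $\theta_i$ be the limit of $\Theta_i$, and keep the symbol $\Gamma_i$ for its limit. For any injective map $\pi$ between subsets of $\{1,\dots,a^2\}$, we claim that

$$\Big\|\sum_i\theta_i\otimes\theta_{\pi(i)}\Big\|\le16.\tag{23}$$

The left side equals $\|\sum_{i,j}z_{ij}\otimes\alpha_{ij}\|^2$, where $j\le a$, the $z_{ij}$ are free circular variables, and $\alpha_{ij}=a^{-1/2}e_{ij}\otimes\Gamma_{\pi(i)}$. Writing each circular variable as a creation operator plus an annihilation operator bounds the unsquared norm by

$$\Big\|\sum\alpha_{ij}\alpha_{ij}^*\Big\|^{1/2}+\Big\|\sum\alpha_{ij}^*\alpha_{ij}\Big\|^{1/2}\le\max_i\|\Gamma_i\|+a^{-1/2}\Big\|\sum_i\theta_i\Big\|^{1/2}.$$

By the Marchenko–Pastur law, each term on the right equals $1+a^{-1/2}\le2$. This proves (23).

**Example 1.** The bound $\Lambda\le16t^2$ follows from (6) and (23). Since $\Theta_i$ has rank $N$ and trace $N(1+o_P(1))$,

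$$\langle I,\mathcal KI\rangle=t^2\sum_i\operatorname{tr}\Theta_i^2\ge(t^2a-o_P(1))\,r.$$

Proposition 1 gives $R_0-R_*\ge c$ whp when $t^2a>1$.

The $\theta_i$ are free, and each has a diffuse law apart from an atom of mass $1-1/a$ at zero. By Dykema (1993), such variables generate the direct sum of a factor and the scalars on their common kernel. That kernel has trace $(1-a)_+=0$, so the ensemble is homogeneous.

**Example 2 and Theorem 4.** Since $\|S\|<1$, a Schur complement shows that $\Lambda<1$ whenever, in the limit,

$$t^2\big\|(\widetilde\Gamma\otimes\widetilde\Gamma)^*(I-S\otimes S)^{-1}(\widetilde\Gamma\otimes\widetilde\Gamma)\big\|<1.$$

The operator inside this norm is

$$\sum_{i,j}\frac{\sqrt{(1-x_i^2)(1-x_j^2)}}{1-x_ix_j}\,\theta_i\otimes\theta_j=\sum_{i,j}\frac{\theta_i\otimes\theta_j}{\cosh(i-j)}.$$

Group the terms by $i-j$ and apply (23). The norm is at most $16\sum_{d\in\mathbb Z}1/\cosh d<81$. So $\Lambda<1$ at $t=1/9$.

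Next take $A=\operatorname{diag}\{(1-x_i^2)^{-1/2}I_N\}$, which has bounded norm. Then $\|A\|_F^2-\langle A,SAS\rangle=r$. Since $\sum_i\Theta_i$ has dimension $aN$ and trace $a^2N(1+o_P(1))$,

$$\langle A,HAH\rangle=t^2\Big\|\sum_i\Theta_i\Big\|_F^2\ge(t^2a-o_P(1))\,r.$$

Choose $a>81\omega^2$. At both $t=1/9$ and $t=1/(9\omega)$, we have $\langle A,\mathcal KA\rangle-\|A\|_F^2\ge cr$ whp. Proposition 1 then gives $R_0-R_*\ge c$.

It remains to realize the case $t=1/9$ as a Gaussian ensemble. Take $L_1$ to be the appropriate multiple of $\widetilde\Gamma$, padded with zero columns. As $i_0\to\infty$, $S$ tends to $I$ and the limiting norm of $\widetilde\Gamma$ tends to zero. So for a large fixed $i_0$, the matrix $\Sigma_u-\Sigma_y$ is positive definite whp. Let $L_2=\varphi(\Sigma_u-\Sigma_y)$, where $\varphi$ is a polynomial approximating $\sqrt x$ uniformly on $[0,\|\Sigma_u\|]$. Using $\Sigma_f=L_2L_2^T$ changes $\Sigma_u$ by an arbitrarily small amount in norm, and so preserves the strict inequalities above. ∎
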